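# The complexity of translating positive product-based possibilistic graphs into clausal bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A product-based possibilistic graph can always be rewritten as a base of weighted clauses, but the base may be exponentially larger than the graph. The cost of the translation should therefore be measured against $M$, the size of the graph plus the size of its smallest equivalent clausal base. This cost is determined here for *positive* graphs (no conditional possibility is zero) with binary variables and explicit tables. The translation can be done in time $M^{(\log M)^{1+o(1)}}$. Under the Exponential Time Hypothesis, it cannot be done in time $M^{(\log M)^{1-\varepsilon}}$ for any $\varepsilon>0$. The algorithm rests on a structural fact: if such a graph has a base of $m$ clauses, then the degree of each interpretation is fixed by the values of about $\log m$ nodes and of their parents, up to a factor polynomial in $\log\log M$. The same upper and conditional lower bounds hold for computing the possibility of a conjunction of literals. When zeros are allowed, no translation is quasi-polynomial in $M$ unless NP has quasi-polynomial algorithms.

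## 1 Introduction

Possibility theory has an ordinal form, where degrees are combined by the minimum, and a numerical form, where they are multiplied. Possibilistic logic belongs to the first. Product-based possibilistic graphs, which are networks of Spohn's kappa functions [17] up to a change of scale, belong to the second. Benferhat, Dubois, Garcia and Prade [2, 3] showed how to encode a graph as a base. Their encoding is linear for min-based graphs, whereas for product-based graphs it forms a clause for every consistent set of exceptional table entries. They closed [2] with two questions. What is the complexity of this conversion? How does inference in the graph compare with inference in the resulting base?

Later work gave the converse translation [4], an encoding into a product-based variant of the logic [5], and the worst-case complexity of queries in graphs [6]. The closest work is that of Kuželka, Davis and Schockaert [14], who encode Markov logic networks in possibilistic logic and note that exponential size is unavoidable in general. A worst-case statement does not say which graphs have a small base, nor whether such a base can be found when it exists. These are the questions studied here, for binary variables and explicit tables.

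Let $M$ be the size of a positive graph plus the least number of clauses in an equivalent base. We give a translation running in time
$$M^{O(\log M\,(\log\log M)^4)}.$$
We also show that time $M^{\log M/(\log\log M)^c}$ is impossible, for some constant $c$, under the Exponential Time Hypothesis (ETH). The situation resembles that of monotone dualization, which has an output-quasi-polynomial algorithm [10] and was recently shown to have no output-polynomial one under ETH [13]. For inference, it follows that a positive graph has a clausal base of polynomial size only if conjunctions of literals can already be evaluated on the graph in quasi-polynomial time.

Several tools are borrowed. Proposition 2 is a random restriction argument of a kind usual for decision lists (see [16]). Proposition 3 follows the method of Nisan and Smolensky and of Midrijānis for bounding decision tree depth (see [7, 15]). The halving step adapts Clarkson's sampling argument [8, 11]. Grouping clauses in blocks of square-root size is a known source of quasi-polynomial lower bounds [1].

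Section 2 fixes the notation. Section 3 shows what a small base forbids, and treats graphs with few parents. Section 4 presents the general translation and Section 5 the lower bounds. Section 6 turns to inference.

## 2 Background

### 2.1 Bases and contexts

All variables are binary, and $\log$ is in base 2. A *context* is a consistent conjunction of literals. The variables it does not mention are *free*.

A possibilistic base $\Sigma$ is a set of pairs $(p,\alpha)$, where $p$ is a formula and $\alpha\in(0,1]$. It induces the distribution
$$\pi_\Sigma(\omega)=1-\max\{\alpha:(p,\alpha)\in\Sigma,\ \omega\not\models p\},\qquad \max\emptyset=0.$$
The base is *clausal* if each $p$ is a clause.

### 2.2 Product-based graphs

A graph $\Pi G$ is a directed acyclic graph on the variables, with a table of rational degrees $\Pi(a\mid P_a)$ at each node $A$. For each instance $P_a$ of the parents, at least one of the two values of $A$ has degree 1. The joint distribution $\pi$ is the product of the tables. A base is *equivalent* to the graph if $\pi_\Sigma=\pi$.

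The *family* of $A$ is $F(A)=\{A\}\cup Par(A)$. An *entry* is an instance of a family, seen as a context. We write:

- $d$ for the largest size of a family, and $s$ for the total number of entries, so that $d\le\log s$;
- $m$ for the least number of clauses in an equivalent clausal base on the same variables;
- $\|\Pi G\|$ for the length of the input, and $M=\|\Pi G\|+m$.

An integer $\lambda$ is *sufficient* if $2^\lambda>m+1$. The least one is $\lambda_0=\lfloor\log(m+1)\rfloor+1$.

Except in Section 5.2, graphs are positive. We can then use the costs $\kappa_A=-\log\Pi(A\mid Par(A))\ge0$ and their sum $\kappa=-\log\pi$. A node $A$ is *exceptional* in $\omega$ if $\kappa_A(\omega)>0$. Every context has a *normal completion*, namely a model in which none of its free variables is exceptional. It is obtained by choosing values of degree 1 in topological order.

**Definition 1:** A context is *settled* if $\kappa$ is constant on its models.

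Suppose that every interpretation satisfies some member of a list of settled contexts. Each member $\rho$, on which $\pi$ has a value $\beta<1$, gives the weighted clause $(\neg\rho,1-\beta)$. These clauses form an equivalent base, and our translations are of this form.

### 2.3 Interactions

Tables cannot be examined one at a time, because they may cancel each other.

**Example 1:** Let $B_1,\dots,B_r$ be roots and parents of both $A$ and $C$, and let $A$ be a parent of $C$. If an odd number of the $B_i$ are true, let $a$ have degree $1/2$, and let $c$ given $a$ have degree $1/4$. Otherwise exchange these two degrees. All other degrees are 1. The context $a\wedge c$ is settled, although both tables still vary in it.

Let $\partial_A f(\omega)$ be the value of $f$ at $\omega$ with $A$ true, minus its value with $A$ false. For a set $S$ of variables, $\partial_S$ is the composition of the operators $\partial_A$, $A\in S$.

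**Definition 2:** An *interaction* in $\rho$ is a nonempty set $S$ of free variables such that $\partial_S\kappa\ne0$ at some model of $\rho$.

The following facts are immediate.

- (I1) A context is settled iff it has no interaction.
- (I2) An interaction in an extension of $\rho$ is an interaction in $\rho$.
- (I3) If $\kappa=\sum_{A\in R}\kappa_A$ on the models of $\rho$, then each interaction lies in some $F(A)$ with $A\in R$.
- (I4) On the models of $\rho$, the function $\partial_S\kappa$ depends exactly on those $A\notin S$ for which $S\cup\{A\}$ is an interaction (for $S$ a set of free variables).
- (I5) If $\partial_S\kappa(\omega)\ne0$, then $\kappa$ can be changed by modifying $\omega$ on $S$ only.

The interactions are the nonempty subsets of the monomials in the multilinear expansion of $\kappa$ on $\rho$. They can be listed in polynomial time. Indeed, there are at most $s$ candidate monomials, and each coefficient is the logarithm of a product of at most $s$ table degrees or their inverses.

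## 3 Graphs that have a small base

### 3.1 What a small base forbids

Fix a smallest equivalent clausal base. Its *terms* are the negations of its $m$ clauses, together with $\top$, which is given weight 0. The base is used only through the following observation.

**Proposition 1:** For every context $\rho$, some term $T$ is consistent with $\rho$ and makes $\rho\wedge T$ settled.

*Proof.* Take a term of highest weight $\alpha$ among those consistent with $\rho$. Then $\pi=1-\alpha$ on $\rho\wedge T$. ∎

It follows that few groups of variables can act on $\kappa$ regardless of each other.

**Proposition 2:** Let the free variables of $\rho$ be partitioned into blocks $S_1,\dots,S_r$. Assume that, at every model of $\rho$ and for every $j$, $\kappa$ can be changed by modifying $S_j$ only. Then $m+1\ge(3/2)^r$. In particular, $r<2\lambda$ for every sufficient $\lambda$.

*Proof.* Extend $\rho$ to a random context $\rho'$, treating the blocks independently. A block stays free with probability $1/3$, and otherwise receives a uniformly random instance.

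For $\rho'\wedge T$ to be consistent and settled, each block must meet a condition.

- A block that $T$ does not mention must be instantiated. This has probability $2/3$.
- A block that $T$ mentions must not contradict $T$. This has probability at most $\frac13+\frac23\cdot\frac12=\frac23$.

Each term thus succeeds with probability at most $(2/3)^r$. By Proposition 1, one of the $m+1$ terms always succeeds. ∎

### 3.2 Graphs with few parents

When $d$ is bounded, Proposition 2 already gives a translation that is polynomial in $M$.

**Proposition 3:** For a positive graph, one can build a decision tree of depth at most $\lambda_0d(d+1)$ whose leaves are settled. This gives an equivalent clausal base in time $(2m+2)^{d(d+1)}\|\Pi G\|^{O(1)}$.

*Proof.* Let $e$ be the largest size of an interaction in the current context. Choose greedily a maximal collection $S_1,\dots,S_r$ of disjoint interactions of size $e$. By (I4), each $\partial_{S_j}\kappa$ is a nonzero constant. After instantiating the other free variables arbitrarily, (I5) and Proposition 2 give $r<2\lambda_0$.

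Branch on all the variables of the $S_j$. By (I2) and maximality, the remaining interactions have size less than $e$. The total depth is at most $\sum_{e\le d}2\lambda_0e$, and $2^{\lambda_0}\le2m+2$. ∎

### 3.3 Simultaneous exceptions

The encoding of [2] takes each nonempty set of entries of degree less than 1. It forms the disjunction of their negations, with weight one minus the product of their degrees. Inconsistent sets give tautologies, which we discard. Let $m^*$ be the number of sets that remain, and let $x$ be the largest number of nodes that are exceptional in a single interpretation.

**Proposition 4:** For a positive graph, $m\le m^*\le(s+1)^x$ and $x\le\lambda_0d^2(d+1)$.

*Proof.* A consistent set of entries of degree less than 1 has at most $x$ members. This gives the first claim.

For the second, let $\omega$ reach the leaf $\rho$ in the tree of Proposition 3, and let $U$ be the set of variables of $\rho$. Suppose that a node $A$ is exceptional in $\omega$ and belongs to no family $F(B)$ with $B\in U$. Keep the values of $\omega$ on $U$ and on the nodes preceding $A$ in a topological order, and take a normal completion.

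Now flip $A$. The cost $\kappa_A$ rises from 0 to a positive value. The children of $A$ are outside $U$, so their costs were 0 and cannot fall. Hence $\kappa$ changes within $\rho$, a contradiction. Therefore at most $d|U|$ nodes are exceptional in $\omega$. ∎

A class of positive graphs thus has clausal bases of size quasi-polynomial in $s$ exactly when only polylogarithmically many exceptions can occur together. Proposition 4 also shows that the encoding of [2] has at most $M^{O(\log^4M)}$ clauses.

## 4 A nearly optimal translation

For unbounded $d$, Proposition 3 only gives time $M^{O(\log^2M)}$. To do better, we instantiate whole families and count families rather than literals.

**Theorem 1:** For a positive graph, there is $k=O(\lambda_0\log^4(2d\lambda_0))$ such that every interpretation satisfies a settled conjunction of at most $k$ entries. A deterministic algorithm, which is not given $m$, lists such conjunctions covering all interpretations. It produces an equivalent base of at most $s^k$ clauses in time
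$$s^{O(k)}\|\Pi G\|^{O(1)}\le M^{O(\log M\,(\log\log M)^4)}.$$

The value of $k$ is optimal apart from the factor $\log^4(2d\lambda_0)$.

**Example 2:** Take $r$ isolated nodes with $\Pi(a_i)=1/2$ and $\Pi(\neg a_i)=1$. Then $m\le 2^r-1$, and a settled context must contain all $r$ families.

The algorithm has two stages. The first uses the normalization of the tables to leave only $(2d\lambda_0)^{O(1)}$ of them active. The second removes the interactions among those that remain. Both repeat the same step.

### 4.1 The halving step

Consider a context $\rho$ and some *items*. Each item has a *scope*, which is a union of families. In each extension of $\rho$, an item is either *open* or *closed*, and a closed item stays closed in further extensions. Let $\mathcal A\neq\emptyset$ be the set of items open in $\rho$, and let $J\ge1$.

Take a tuple $t=(t_1,\dots,t_J)\in\mathcal A^J$ and a model $\omega$ of $\rho$. Let $\rho_j$ be $\rho$ extended by the values of $\omega$ on the scopes of all $t_l$ with $l\ne j$. The index $j$ *resists* if $t_j$ is open in $\rho_j$. Let $b(t)$ be the largest number of resisting indices, over all models $\omega$.

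**Definition 3:** The *test of order $J$* succeeds if the average of $b(t)$ over $\mathcal A^J$ is at most $J/2$. A *successor* of $\rho$ is an extension that is obtained by instantiating the scopes of $J-1$ items of $\mathcal A$, repetitions allowed, and in which at most $|\mathcal A|/2$ items are open.

The test of order 1 always fails, since then $b(t)=1$.

**Proposition 5:** If the test succeeds, every model of $\rho$ satisfies a successor.

*Proof.* Fix a model $\omega$ and draw $t$ uniformly. The expected number of resisting indices is at most $J/2$. By symmetry, $t_J$ is open in $\rho_J$ with probability at most $1/2$. The context $\rho_J$ depends only on $t_1,\dots,t_{J-1}$. For some choice of these items, it is therefore a successor. ∎

### 4.2 Reducing the number of tables

In the first stage, the items are the nodes, and the scope of $A$ is $F(A)$. A node is open in a context if it is free and its table has an entry of degree less than 1 that is consistent with the context. A free node that is closed has cost 0 throughout the context.

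Put $P=2^{14}(d\lambda)^2$. The more open nodes there are, the fewer families are needed to close half of them.

**Proposition 6:** Let $\lambda$ be sufficient. Assume that $\rho$ mentions at most $256\,d\lambda^2$ variables and has $w\ge2^iP$ open nodes, where $i\ge1$ is an integer. Then the test of order $J=\lceil16\lambda/i\rceil$ succeeds.

*Proof.* Let $U$ be the set of variables of $\rho$. Draw open nodes $X_1,\dots,X_J$ uniformly and independently. Call the index $j$ *spoiled* in any of the following cases:

(a) $X_j$ belongs to the family of a node of $U$;

(b) $X_j$ belongs to the families of more than $16d$ open nodes;

(c) for some $l\ne j$, both $X_j$ and $X_l$ belong to the family of one open node;

(d) for some $l\ne j$, $X_j$ belongs to $F(B)$ for some $B\in F(X_l)$.

The probabilities of these cases are at most $d|U|/w$, $1/16$, $Jd^2/w$ and $Jd^2/w$ respectively. Since $J\le16\lambda$, we have $d|U|+2Jd^2\le288(d\lambda)^2\le w/16$. So the expected number of spoiled indices is at most $J/8$.

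Fix the tuple and a model $\omega$ attaining $b$. Let $I$ be the set of resisting indices that are not spoiled.

*Claim: some term with at most $P/16$ literals mentions every $X_j$, $j\in I$.*

For $j\in I$, the node $X_j$ is open in $\rho_j$. It therefore lies outside $U$ and outside every $F(X_l)$ with $l\ne j$. Moreover, some instance $\beta_j$ of its parents is consistent with $\rho_j$ and gives one value of $X_j$ a positive cost. The $\beta_j$ agree with each other, because their common variables have the values given by $\omega$. Let $\omega'$ be a normal completion of $\rho\wedge\bigwedge_{j\in I}\beta_j$.

Flip $X_j$ in $\omega'$, for some $j\in I$. Its own cost rises from 0 to a positive value. A child of $X_j$ is not in $U$, by (a). It is not a parent of any $X_l$, by (d) and acyclicity. Its cost in $\omega'$ is thus 0 and cannot fall. Hence $\partial_{X_j}\kappa(\omega')\ne0$.

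Let $\Gamma_j$ be the union of those families of open nodes that contain $X_j$. By (a), on the models of $\rho$ the function $\partial_{X_j}\kappa$ depends only on $\Gamma_j$. By (b), $|\Gamma_j|\le16d^2$. By (c), $\Gamma_j$ contains no $X_l$ with $l\neq j$. Put $Y=U\cup\bigcup_{j\in I}\Gamma_j$.

Since $(m+1)2^{-\lambda}<1$, a union bound shows that some instance of the variables outside $Y$ contradicts every term having at least $\lambda$ literals outside $Y$. Form a context from this instance and the values of $\omega'$ on $Y$, leaving only the $X_j$, $j\in I$, free. At every model of this context, flipping any of these nodes changes $\kappa$. The term given by Proposition 1 must therefore mention all of them. Its length is at most
$$|U|+16Jd^2+\lambda\le513(d\lambda)^2\le P/16.$$
This proves the claim.

A fixed term of length at most $P/16$ mentions a random open node with probability at most $2^{-i}/16$. It therefore mentions $X_j$ for at least $J/4$ indices with probability at most
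$$2^J(2^{-i}/16)^{J/4}=2^{-iJ/4}\le2^{-4\lambda}.$$
There are fewer than $2^\lambda$ terms. By the claim, $|I|\ge J/4$ has probability at most $2^{-3\lambda}\le1/8$. So the average of $|I|$ is at most $J/4+J/8$. Adding the spoiled indices, the average of $b$ is at most $J/2$. ∎

### 4.3 Removing the interactions

At the start of the second stage, let $R$ be the set of nodes that are instantiated or open, and let $g=|R|$. From now on, $\kappa=\sum_{A\in R}\kappa_A$. If $g=0$, the context is settled. Otherwise, for a set $S$ of variables, let $c(S)$ be the number of nodes $A\in R$ with $S\subseteq F(A)$.

An interaction contained in many families can be cancelled in many ways. We therefore begin with those contained in few. The stage has phases $p=0,\dots,\lfloor\log g\rfloor$. Phase $p$ starts in a context $\sigma$ where every interaction satisfies $c(S)\ge2^p$. This holds for $p=0$ by (I3).

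**Definition 4:** An interaction $S$ in $\sigma$ is *rare* if $c(S)<2^{p+1}$. Its *hull* $H(S)$ is the set of variables $A$ such that $S\cup\{A\}$ is an interaction in $\sigma$. In particular, $S\subseteq H(S)$.

**Proposition 7:** The hull of a rare interaction is covered by $h=\lceil\log2d\rceil$ families of nodes of $R$.

*Proof.* Consider the $c(S)$ families containing $S$. Each $A\in H(S)$ belongs to $c(S\cup\{A\})\ge2^p>c(S)/2$ of them. Counting incidences gives $|H(S)|<2d$. It also shows that, for any nonempty subset of $H(S)$, one of these families contains more than half of it. After $h$ greedy choices, fewer than $2d/2^h\le1$ variables remain uncovered. ∎

The items of the phase are the tuples in $R^h$. The scope of an item is the union of its $h$ families. An item is open in an extension $\rho$ of $\sigma$ if its scope contains the hull of a rare set that is still an interaction in $\rho$. Rarity and hulls always refer to $\sigma$. By (I2), closed items stay closed.

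When no item is open, no rare interaction is left, by Proposition 7. The next phase can then start.

**Proposition 8:** If $\lambda$ is sufficient, the test of order $J=4\lambda$ succeeds in every extension $\rho$ of $\sigma$ that has an open item.

*Proof.* Fix a tuple $t$ and a model $\omega$ of $\rho$, and let $I$ be the set of resisting indices. We show that $|I|<2\lambda$.

For each $j\in I$, choose a rare set $S_j$ that is an interaction in $\rho_j$ and whose hull lies in the scope of $t_j$. Choose also a model $\omega_j$ of $\rho_j$ with $\partial_{S_j}\kappa(\omega_j)\ne0$. Since $S_j$ is free in $\rho_j$, it is disjoint from the scope of every $t_l$ with $l\ne j$. In particular, the $S_j$ are disjoint.

Define $\omega^*$ to agree with $\omega_j$ on the scope of $t_j$ for each $j\in I$, and with $\omega$ elsewhere. This is a well-defined model of $\rho$, because a variable lying in two scopes has its value from $\omega$ in both. Consider the context that leaves $\bigcup_{j\in I}S_j$ free and agrees with $\omega^*$ on the other variables.

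Every model of this context satisfies $\sigma$ and agrees with $\omega_j$ on $H(S_j)\setminus S_j$. By (I4), $\partial_{S_j}\kappa$ is nonzero at every such model. Then (I5) and Proposition 2 give $|I|<2\lambda$. ∎

### 4.4 The algorithm

For $\lambda=1,2,\dots$ do

Begin

1. Start from the context $\top$. Treat each context produced below separately.
2. While the context has $w\ge2P$ open nodes, put $i=\lfloor\log(w/P)\rfloor$. Run the test of order $\lceil16\lambda/i\rceil$ on the nodes, and replace the context by its successors.
3. Compute $R$. In each phase of Section 4.3, while some item is open, run the test of order $4\lambda$ and replace the context by its successors.
4. As soon as a test fails, abandon this value of $\lambda$. If none fails, return the final contexts and stop.

End.

*Proof of Theorem 1.* After the last phase, any interaction would satisfy $c(S)>g$, which is impossible. So the final contexts are settled. If no test fails, they cover all interpretations, by Proposition 5. The output is thus correct whatever the value of $\lambda$.

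We now count the families instantiated along a branch, for an arbitrary $\lambda$.

In Step 2, each successful test lowers $i$ by at least one. It also requires $i<16\lambda$, since the test of order 1 fails. It instantiates fewer than $16\lambda/i$ families. The total for this step is at most
$$\sum_{i<16\lambda}\frac{16\lambda}{i}=O(\lambda\log2\lambda).$$
The same sum is at most $256\lambda^2$. Hence the contexts of Step 2 mention at most $256\,d\lambda^2$ variables, and
$$g\le2P+256\,d\lambda^2\le2^{16}(d\lambda)^2.$$

In Step 3, a phase starts with at most $g^h$ open items, so it has at most $h\log g+1$ halving steps. The total for this step is at most
$$4\lambda h\,(h\log g+1)(\log g+1)=O(\lambda\log^4(2d\lambda)).$$

Let $k(\lambda)=C\lambda\log^4(2d\lambda)$, with $C$ a large enough constant. Each context produced is described by a sequence of at most $k(\lambda)$ entries. A test and its successors are computed by enumerating sequences of at most $k(\lambda)$ entries, since only the values of $\omega$ on the scopes matter. Openness is decided in polynomial time, by Section 2.3. A run therefore takes time $s^{O(k(\lambda))}\|\Pi G\|^{O(1)}$.

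By Propositions 6 and 8, no test fails when $\lambda=\lambda_0$, so the algorithm stops by then. Finally, $d\le\log M$ and $\lambda_0=O(\log M)$. ∎

The proof needs less than an equivalent base. Proposition 1 holds for any clausal base that separates every two interpretations which differ in one variable and are separated by $\pi$. So $m$ may be replaced in Theorem 1 by the size of any such base. In particular, by the linear encoding of [2], it may be replaced by the size of any min-based graph that orders the interpretations as $\pi$ does.

## 5 Lower bounds

### 5.1 Positive graphs

We use two known results.

- ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in deterministic time $2^{o(n)}$ [12].
- By Dinur's quasi-linear PCP theorem [9], there are constants $c_0,\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses ($n$ large) to 3-CNF formulas with at most $n\log^{c_0}n$ clauses. The map preserves satisfiability. If the input is unsatisfiable, every assignment falsifies at least a fraction $\gamma_0$ of the output clauses.

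**Theorem 2:** Assume ETH. There is a constant $c$ such that no deterministic algorithm translates positive graphs into equivalent bases in time $O(M^{\log M/(\log\log M)^c})$. This holds even if the output may use arbitrary formulas, and auxiliary variables that are eliminated by maximization.

*Proof.* Apply Dinur's map to a formula with $n$ clauses. Choose a prime $q$ with $n\log^{c_0}n\le q^2\le16\,n\log^{c_0}n$. Repeat the clauses cyclically to get a formula $\varphi$ with exactly $q^2$ clauses. In the unsatisfiable case, every assignment falsifies at least a fraction $\gamma=\gamma_0/2$ of them.

*The graph.* Index the clauses by the points of $\mathbb F_q^2$. The $q^2$ non-vertical lines form $q$ classes of $q$ parallel lines. Order each class, and give the lines $\ell$ distinct primes $p_\ell$ among the first $q^2$ primes.

The roots are the variables of $\varphi$ and one variable $Y_\ell$ for each line. Each line also has a node $Z_\ell$. Its parents are $Y_\ell$, the variables of the $q$ clauses on $\ell$, and the nodes $Z_{\ell'}$ of the earlier lines in its class. The value $z_\ell$ has degree $1/p_\ell$ when both of the following hold:

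- all these earlier $Z_{\ell'}$ are true;
- $Y_\ell$ is true, or some clause on $\ell$ is false.

All other degrees are 1. The graph is positive and normalized, and $d\le4q+1$. It is built in time $2^{O(q)}$.

*The satisfiable case.* Fix a model of $\varphi$ and make every $Z_\ell$ true. Then $\pi$ is the product of the $1/p_\ell$ over the lines with $Y_\ell$ true, and it takes $2^{q^2}$ values. A base of $f$ formulas yields at most $f+1$ values, with or without auxiliary variables. So any output has at least $2^{q^2}-1$ formulas.

*The unsatisfiable case.* Fix an interpretation $\omega$. Let $V$ be the set of points whose clauses it falsifies, so that $|V|=\delta q^2$ with $\delta\ge\gamma$. Call a line *poor* if it contains fewer than $\delta q/2$ points of $V$.

On a uniformly random line, the points at two different abscissas are independent and uniform in their columns. Hence $|\ell\cap V|$ has mean $\delta q$ and variance at most $\delta q$. By Chebyshev's inequality, at most $4q/\gamma$ lines are poor.

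A line that is not poor contains a random point of $V$ with probability at least $1/(2q)$. It is missed by $\lceil4q\ln q\rceil$ independent such points with probability less than $q^{-2}$. So some set of at most $\lceil4q\ln q\rceil$ points of $V$ meets every line that is not poor.

Let $T_\omega$ be the conjunction of:

- the negations of the clauses at these points;
- for each poor line with $Z_\ell$ exceptional in $\omega$, either $y_\ell$ or the negation of one clause on $\ell$, chosen to be true in $\omega$;
- for each class, the literals $z_\ell$ of the longest initial segment of lines whose $Z_\ell$ are all true in $\omega$.

Then $\omega\models T_\omega$. Every node that is exceptional in $\omega$ is exceptional, with the same degree, in every model of $T_\omega$. Thus $\pi\le\pi(\omega)$ on $T_\omega$. It follows that the clauses $(\neg T_\omega,1-\pi(\omega))$, for $\pi(\omega)<1$, form an equivalent base, in which equal clauses have equal weights.

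The first two parts of $T_\omega$ have $O(q\log q)$ literals, over $O(q^2)$ variables. The third part has $(q+1)^q$ possible forms. Therefore $M\le M_0=2^{Cq\log^2q}$ for a constant $C$.

*The decision.* Take $c=c_0+5$. The assumed time bound is eventually increasing in $M$, and at $M_0$ it is
$$2^{O(q^2\log^{4-c}q)}=2^{O(n/\log n)}.$$
Run the translation for that many steps. If $\varphi$ is unsatisfiable, it halts. If $\varphi$ is satisfiable and $n$ is large, it cannot halt, since it must write at least $2^n-1$ formulas. This decides satisfiability in time $2^{o(n)}$, against ETH. ∎

### 5.2 Graphs with impossible entries

The positivity assumption of Proposition 3 and Theorem 1 cannot be dropped.

**Proposition 9:** Allow the degree 0, with at most two parents per node. A translation in time polynomial in $M$ implies P = NP. A translation in time quasi-polynomial in $M$ implies that NP has quasi-polynomial algorithms.

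*Proof.* Take a Boolean circuit of size $n$ with fan-in at most two. Its inputs become roots with all degrees 1. Each gate becomes a node whose correct value has degree 1 and whose other value has degree 0. Give the output node $O$ children $Y_1,\dots,Y_n$. Let $\Pi(y_j\mid o)$ be the inverse of the $j$-th prime, and let their other degrees be 1.

If the circuit is unsatisfiable, the $O(n)$ clauses describing the gates, with weight 1, form an equivalent base. If it is satisfiable, $\pi$ takes at least $2^n$ values. Running the translation with a time limit separates the two cases, as in Theorem 2. ∎

## 6 The cost of inference

One reason for translating a graph is to answer queries with a satisfiability solver. The next result limits what this can gain on a positive graph.

**Proposition 10:** For a positive graph and a conjunction of literals $e$, the degree $\Pi(e)=\max\{\pi(\omega):\omega\models e\}$ can be computed from the graph alone in time $M^{O(\log M(\log\log M)^4)}$. Under ETH, it cannot be computed in time $O(M^{\log M/(\log\log M)^3})$. The lower bound persists if an equivalent clausal base is supplied with the graph and its length is counted in $M$.

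*Proof.* The settled contexts of Theorem 1 cover all interpretations. So $\Pi(e)$ is the largest value of $\pi$ on those that are consistent with $e$.

For the lower bound, take a 3-CNF formula with $r^2$ clauses, split into $r$ groups of $r$. Its variables are roots. For each group $j$, add a child $Y_j$ of the variables of that group. The value $y_j$ has degree $1/2$ if some clause of the group is false. All other degrees are 1. Then $\Pi(y_1\wedge\dots\wedge y_r)=1$ iff the formula is satisfiable.

An equivalent base is obtained as follows. For each nonempty set $I$ of groups, and each choice of one clause $C_j$ in each group $j\in I$, take
$$\Big(\bigvee_{j\in I}(\neg y_j\vee C_j),\ 1-2^{-|I|}\Big).$$
There are fewer than $(r+1)^r$ such clauses. The graph and the base are built in time $2^{O(r\log r)}$, which also bounds $M$. The assumed algorithm would thus decide satisfiability in time $2^{O(r^2/\log r)}$, against ETH. ∎

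In particular, consider a class of positive graphs on which computing $\Pi(e)$ is NP-hard. It cannot have equivalent clausal bases of quasi-polynomial size, however long one spends finding them, unless NP has quasi-polynomial algorithms.

## 7 Conclusion

The two closing questions of [2] have been answered for clausal bases and positive graphs with binary variables and explicit tables. The conversion is polynomial in the input and the smallest output when the number of parents is bounded. In general it takes time $M^{(\log M)^{1+o(1)}}$, and under ETH the exponent $1$ cannot be lowered. The same bounds hold for evaluating conjunctions of literals, and supplying a base does not lower this exponent. The underlying reason is that such a graph has a small base only if a few families fix the degree of each interpretation.

Two questions remain. The upper and lower bounds differ by a power of $\log\log M$ in the exponent. Also, a base with arbitrary formulas or auxiliary variables may be much smaller than any clausal base on the original variables. Theorem 2 covers these formats, but we have no upper bound in terms of their smallest size.

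## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *Proc. CCC*, 2014.

[2] S. Benferhat, D. Dubois, L. Garcia, H. Prade. Possibilistic logic bases and possibilistic graphs. *Proc. UAI*, 57–64, 1999.

[3] S. Benferhat, D. Dubois, L. Garcia, H. Prade. On the transformation between possibilistic logic bases and possibilistic causal networks. *Int. J. Approximate Reasoning* 29, 2002.

[4] S. Benferhat, D. Dubois, S. Kaci, H. Prade. Graphical readings of possibilistic logic bases. *Proc. UAI*, 2001.

[5] S. Benferhat, F. Khellaf, A. Mokhtari. Product-based causal networks and quantitative possibilistic bases. *Proc. FLAIRS*, 2004.

[6] S. Benferhat, K. Tabia, A. Levray. Possibilistic networks: MAP query and computational analysis. *Proc. ICTAI*, 916–923, 2018.

[7] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288, 2002.

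[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[10] M. L. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms* 21, 1996.

[11] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry* 25, 2001.

[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences* 63, 2001.

[13] Y. Kobayashi, K. Kurita, K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

[14] O. Kuželka, J. Davis, S. Schockaert. Encoding Markov logic networks in possibilistic logic. *Proc. UAI*, 2015.

[15] G. Midrijānis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

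[16] B. Rossman. Shrinkage of decision lists and DNF formulas. arXiv:2012.05132, 2020.

[17] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Kluwer, 1988.
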